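\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fall}[2]{#1^{\underline{#2}}}
\newcommand{\rise}[2]{#1^{\overline{#2}}}

\title{Random pure states with hidden orthogonal symmetry:\\
the number of copies needed for detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many copies are needed to tell a real random pure state
($\beta=1$) from a complex one ($\beta=2$) when the local bases are unknown, so
that only entanglement can reveal the symmetry. For a fixed number $m\geq2$ of
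parties of equal large dimension, and arbitrary joint measurements, the answer
is of order $D^{m/(2m-2)}$, where $D$ is the total dimension. For two parties we
obtain the exact limit of the optimal success probability. For three or more we
locate the transition between two explicit multiples of this scale, which for
three parties are $1.77\,D^{3/4}$ and $2.09\,D^{3/4}$.
\end{abstract}

\section{Introduction}

Time-reversal symmetry leaves a mark on quantum entanglement. Random pure states
with real coefficients are the standard model for chaotic systems that have this
symmetry, and those with complex coefficients for systems that lack it. Vivo
\cite{vivo} computed the density of Schmidt eigenvalues of the real ensemble at
finite size. He observed that the R\'enyi entropies evaluated from it lie below
the complex ones, although both approach the same large-size formula. This
raises the question whether the difference can be observed. An experimenter
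never sees the Schmidt spectrum itself, only the outcomes of measurements on
finitely many copies of the state. In this paper we find how many copies it
takes, for two parties and for more.

Consider the Hilbert space $\C^{d_1}\otimes\cdots\otimes\C^{d_m}$, with $m\geq2$
and all $d_i\geq2$, of total dimension $D=d_1\cdots d_m$. Let $G$ be the group
of local unitaries $W=U_1\otimes\cdots\otimes U_m$. A collection of $n$ copies
of a pure state lives in the symmetric subspace $\Sym^n$ of
$(\C^D)^{\otimes n}$, whose dimension is $s_n=\binom{D+n-1}{n}$. The problem has
three ingredients:
\begin{itemize}
\item {\bf Symmetry:} let $\psi_0$ be uniform on the real unit sphere and $\psi$
uniform on the complex unit sphere. On $\Sym^n$, their $n$ copies are described
by
\[
\rho_n=\E\,(|\psi_0\rangle\langle\psi_0|)^{\otimes n},\qquad
\sigma_n=\E\,(|\psi\rangle\langle\psi|)^{\otimes n}=\mathbf 1/s_n .
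\]
\item {\bf Unknown bases:} the real state is delivered as $W\psi_0$, where the
$U_i$ are independent Haar unitaries, the same for all copies. Its $n$ copies
are then described by $\T\rho_n$, where
$\T X=\E\,W^{\otimes n}X(W^\dagger)^{\otimes n}$. Note that
$\T\sigma_n=\sigma_n$.
\item {\bf Detection:} if the two ensembles are equally likely, the best joint
measurement identifies the right one with probability $(1+\delta_n)/2$, where
\begin{equation}\label{delta}
\delta_n=\tfrac12\|\T\rho_n-\sigma_n\|_1 .
\end{equation}
Since a copy can always be discarded, $\delta_n$ is nondecreasing in $n$.
\end{itemize}
Equivalently, $\delta_n$ is the largest advantage in distinguishing $\rho_n$ from
$\sigma_n$ by a $G$-invariant measurement. It therefore measures how visible the
symmetry is to all entanglement invariants taken together.

Much is known about the Schmidt spectra of the two ensembles, starting with
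Page's formula \cite{page} and including exact finite-size results for
$\beta=1$ \cite{vivo,kumar,vpo}. On the side of measurements, the closest
results are the following:
\begin{itemize}
\item When the basis is \emph{known}, the relevant number of copies is
$\sqrt D$. Lower bounds of this order are in \cite{brakerski,haug}. Nemoz,
All\'eaume and Brown \cite{nemoz} computed $\|\rho_n-\sigma_n\|_1$ exactly, by
diagonalizing $\rho_n$ with harmonic polynomials.
\item The invariant measurement of a spectrum is studied in \cite{keyl,ow}.
Fanizza, O'Donnell and Wadhwa \cite{fanizza} prove lower bounds for spectrum
estimation by exhibiting other pairs of ensembles that are hard to distinguish.
\item Liu \emph{et al.} \cite{liu} study the certification of time-reversal
symmetry for unitary evolutions.
\item Multipartite states that are not locally equivalent to their complex
conjugates are studied under the name of chirality in \cite{vardhan}.
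\end{itemize}
For (\ref{delta}) we know of no earlier lower bound on the number of copies
beyond the $\sqrt D$ inherited from the case of a known basis. We show that the
true number is larger by a power of $D$, and we find that power.

Below, $p(j)$ is the number of partitions of $j$, $\mathcal N(a,v)$ is the normal
law with mean $a$ and variance $v$, and $\eta_r$ equals $1$ for even $r$ and $0$
for odd $r$. We also put $q_n=n/(n+D)$.

\begin{theorem}[Two parties]\label{two}
Let $m=2$, $d_1=N$ and $d_2=M$. For all $N,M\geq2$ and all $n$,
\begin{equation}\label{finite}
4\delta_n^2\leq\sum_{j\geq1}(1+j)\,p(j)\,q_n^{2j}.
\end{equation}
If $\min(N,M)\to\infty$ and $q_n\to q\in[0,1]$, then $\delta_n$ converges to the
total variation distance
\begin{equation}\label{limit}
\delta_\infty(q)=d_{\rm TV}\Bigg(\bigotimes_{r\geq2}\mathcal N(0,1),\
\bigotimes_{r\geq2}\mathcal N\Big(\frac{\eta_r\,q^{r/2}}{\sqrt r},\,1+q^r\Big)\Bigg).
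\end{equation}
One has $\delta_\infty(0)=0$, $\delta_\infty(1)=1$, and $0<\delta_\infty(q)<1$
in between.
\end{theorem}

Thus a number of copies of order $NM$ is necessary and sufficient, and the
limiting curve does not depend on the ratio $N/M$.

To state the result for more parties, let
$I(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$ and, for $0<\alpha\leq1$,
\begin{equation}\label{constants}
f_s(\alpha)=m-m\ln\alpha-\frac{s\,I(\alpha)}{\alpha},\qquad
c_m^-=\exp\frac{\min f_2}{2m-2},\qquad c_m^+=\exp\frac{\min f_1}{2m-2}.
\end{equation}
For $m>s$, the minimum of $f_s$ is attained at the positive root of
$\alpha=1-e^{-m\alpha/s}$. This gives $1.77<c_3^-<c_3^+<2.09$ and
$1.83<c_4^-<c_4^+<1.95$. Both constants tend to $\sqrt e$ as $m\to\infty$.

\begin{theorem}[Three or more parties]\label{many}
Fix $m\geq3$. Let $D\to\infty$ and $n/D^{m/(2m-2)}\to c\in[0,\infty]$.
\begin{enumerate}
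\item[(a)] If $c<c_m^-$, then $\delta_n\to0$.
\item[(b)] If $c>c_m^+$ and $(\min_i d_i)^{2m-2}/D\to\infty$, then
$\delta_n\to1$. The condition on the dimensions holds in particular when they
are all equal.
\end{enumerate}
\end{theorem}

Every bipartite state is real in its Schmidt basis. For $m\geq3$, being real in
some product basis is a true restriction, and one can ask to test it on an
individual state $\phi$. It holds exactly when
\[
\chi(\phi)=\max_{W\in G}\Big|\sum_{a=1}^D (W\phi)_a^2\Big|
\]
takes its largest possible value, $1$.

\begin{corollary}\label{testing}
Fix $m\geq3$ and $0<\epsilon<1$, and let $d_1=\cdots=d_m=d\to\infty$. Consider
tests that accept every state with $\chi=1$ and reject every state with
$\chi\leq1-\epsilon$, each with probability at least $2/3$. Any such test needs
at least $(c_m^--o(1))D^{m/(2m-2)}$ copies, and there is one that uses
$O(d\sqrt D)$ copies.
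\end{corollary}

The calculation rests on the observation that a real state, unlike a complex
one, puts about $n^2/(2D)$ \emph{pairs} of its copies into the vector
$\sum_ae_a\otimes e_a$. We describe these pairs by the harmonic decomposition
used in \cite{nemoz}. The average over unknown bases then becomes an integral
over $m$ circular orthogonal ensembles, which we control with the moment
inequality of Jiang and Matsumoto \cite{jiang}. Expanding a likelihood ratio in
Gaussian statistics, and conditioning before taking its second moment, are
methods familiar from spiked matrix and tensor models \cite{onatski,perry}. Our
Gaussian limit is of the same type as Kerov's theorem \cite{ivanov}.

The plan is as follows. In Section \ref{finitesec} we bound the distance for
arbitrary dimensions. In Section \ref{twosec} we compute its limit for two
parties. In Section \ref{manysec} we prove Theorem \ref{many} and Corollary
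\ref{testing}, and Section \ref{concl} contains concluding remarks.

\section{Distance between the $n$-copy states at finite dimensions}
\label{finitesec}

We write $\fall{a}{l}=a(a-1)\cdots(a-l+1)$ and
$\rise{a}{l}=a(a+1)\cdots(a+l-1)$. The Hilbert--Schmidt norm is $\|X\|_2$, and
$\|X\|_\sigma^2=\Tr(\sigma_nX^\dagger X)$ for operators on $\Sym^n$. The
projector onto a symmetric subspace is denoted by $\Pi$. A partition $\mu$ has
size $|\mu|$ and $\ell(\mu)$ parts, of which $m_r$ are equal to $r$, and
$z_\mu=\prod_rr^{m_r}m_r!$.

\paragraph{Traceless operators.}
An operator $H$ on $\Sym^l$ is determined by its \emph{symbol}
$H(\phi)=\langle\phi^{\otimes l}|H|\phi^{\otimes l}\rangle$, a function on unit
vectors. For $n\geq l$, the operator $H^{[n]}=\Pi(H\otimes\mathbf 1)\Pi$ on
$\Sym^n$ has the same symbol. We call $H$ \emph{traceless} if its partial trace
over one copy vanishes. Let $\mathcal H_l$ be the space of such operators, with
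$\mathcal H_0=\C$, and let $H^0$ be the orthogonal projection of $H$ onto
$\mathcal H_l$. The maps $H\mapsto H^{[n]}$ and $H\mapsto H^0$ commute with the
action of $U(D)$, hence with $\T$.

Identify $\Sym^n$ with the homogeneous polynomials of degree $n$ in
$w_1,\dots,w_D$, so that $w_a$ and $\partial_a$ are creation and annihilation
operators. Then
\begin{equation}\label{normal}
\fall{n}{l}\,H^{[n]}=\sum H_{a_1\dots a_l,b_1\dots b_l}\,
w_{a_1}\cdots w_{a_l}\partial_{b_1}\cdots\partial_{b_l}.
\end{equation}
Let $\omega_\nu$ be the thermal state with mean occupation $\nu$ per mode. It
obeys Wick's rule, with nonzero contractions
$\omega_\nu(w_a\partial_a)=\nu$ and $\omega_\nu(\partial_aw_a)=1+\nu$. If $X$ is
a degree-preserving polynomial in the $w_a$ and $\partial_a$, then
$\omega_\nu(X)$ is a polynomial in $\nu$, and
\begin{equation}\label{rule}
\Tr(\sigma_nX)\ \text{ is obtained from }\ \omega_\nu(X)\
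\text{ by the substitution }\ \nu^r\mapsto\fall{n}{r}/\rise{D}{r}.
\end{equation}
It suffices to check this on normally ordered monomials. There it reduces to the
fact that spherical moments of bidegree $(r,r)$ are the complex Gaussian ones
divided by $\rise{D}{r}$.

Now take $H\in\mathcal H_l$ and $H'\in\mathcal H_{l'}$, with $l,l'\leq n$.
Contractions inside a traceless operator vanish. The thermal average of the
product of the two operators (\ref{normal}) is therefore zero for $l\neq l'$,
and $l!^2\Tr(HH')\,\nu^l(1+\nu)^l$ for $l=l'$. By the Chu--Vandermonde identity,
(\ref{rule}) sends $\nu^l(1+\nu)^l$ to
$\fall{n}{l}\rise{(n+D)}{l}/\rise{D}{2l}$. The same contractions give the
spherical average of the product of the symbols. Both averages thus vanish for
$l\neq l'$, while for $l=l'$
\begin{equation}\label{orth}
b_l\,\Tr\big(\sigma_nH^{[n]}H'^{[n]}\big)=\E\,H(\psi)H'(\psi)
=\frac{l!^2}{\rise{D}{2l}}\Tr(HH'),\qquad
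b_l=\frac{\fall{n}{l}}{\rise{(n+D)}{l}}\leq q_n^l .
\end{equation}
The partial trace is the adjoint of the map $X\mapsto X^{[n]}$ from $n-1$ to $n$
copies. By induction, the operators on $\Sym^n$ are the orthogonal sum of the
spaces $\mathcal H_l^{[n]}$, $0\leq l\leq n$.

We record one consequence. If $X=H^{[l-1]}\neq0$ with $H\in\mathcal H_r$ and
$r<l$, then (\ref{orth}) gives
$\|X^{[l]}\|_2^2/\|X\|_2^2=(l-r)(D+l+r-1)/l^2\geq D/l^2$. All singular values of
$X\mapsto X^{[l]}$ are therefore at least $\sqrt D/l$. Hence, for every operator
$H$ on $\Sym^l$,
\begin{equation}\label{close}
\|H-H^0\|_2\leq\frac{l}{\sqrt D}\,\|\Tr_{\text{one copy}}H\|_2 .
\end{equation}

\paragraph{The number of pairs.}
Let $Q=\sum_aw_a^2$ and $\Delta=\sum_a\partial_a^2$. The classical theory of
spherical harmonics \cite{goodman} gives
\[
\Sym^n=\bigoplus_{0\leq k\leq n/2}Q^k\,\mathrm{Harm}_{n-2k},
\]
where $\mathrm{Harm}_l$ is the kernel of $\Delta$ in degree $l$. The summands are
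inequivalent irreducible representations of $O(D)$. We regard $k$ as an
observable, the \emph{number of pairs}. The $O(D)$-invariant operators, such as
$\rho_n$, are exactly the functions of $k$.

For $2j\leq n$, define
\[
\Omega_j=\Pi\Big(\sum_ae_a\otimes e_a\Big)^{\otimes j},\qquad
E_j=|\Omega_j\rangle\langle\Omega_j|,\qquad
B_j=E_j^{[n]}=Q^j\Delta^j/\fall{n}{2j}.
\]
The symbol of $B_j$ is $t^j$, where $t(\phi)=|\sum_a\phi_a^2|^2$. For
$g\in\mathrm{Harm}_l$ one has $\Delta(Q^kg)=4k(k+l+D/2-1)Q^{k-1}g$, so that
\begin{equation}\label{Bj}
B_j=\frac{4^j\,\fall{k}{j}\,\fall{(n-k+D/2-1)}{j}}{\fall{n}{2j}} .
\end{equation}
In particular, the $B_j$ form a basis of the $O(D)$-invariant operators.

For a real unit vector $\phi$ we have $t(\phi)=1$, so every $B_j$ has mean $1$ in
$\phi^{\otimes n}$. Put
\[
x=n/D,\qquad\kappa=n^2/(2D).
\]
Equation (\ref{Bj}) with $j=1$ gives $\E k\leq\kappa$. If $x\to0$ and
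$\kappa\to\infty$, the cases $j=1,2$ give $\E k\sim\kappa$ and
$\E k(k-1)\sim\kappa^2$. In this regime, Chebyshev's inequality shows that
\begin{equation}\label{lln}
k/\kappa\to1\quad\text{in probability}
\end{equation}
in every real state $\phi^{\otimes n}$, and also in $\rho_n$. The law of $k$ is
the same in all of them.

For the complex random vector $\psi$, equation (\ref{Bj}) at $n=2j$ gives
$\E\,t(\psi)^j=j!/\rise{(h+1)}{j}$, where $h=(D-1)/2$. Thus $t(\psi)$ has density
$h(1-t)^{h-1}$ on $[0,1]$. Its monic orthogonal polynomials are the shifted
Jacobi polynomials
\begin{equation}\label{jacobi}
J_j(t)=\sum_{s=0}^j\frac{(-1)^s\,s!\binom js^2}{\fall{(h+2j-1)}{s}}\,t^{j-s},
\end{equation}
which satisfy
\begin{equation}\label{jacobinorm}
J_j(1)=\frac{\rise{h}{j}}{\rise{(h+j)}{j}},\qquad
\E J_j^2=\frac{h}{h+2j}\bigg(\frac{j!}{\rise{(h+j)}{j}}\bigg)^2 .
\end{equation}
The difference $E_j-E_j^0$ is the extension of an $O(D)$-invariant operator on
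$2j-1$ copies, so its symbol is a polynomial in $t$ of degree less than $j$. The
symbols of the $E_j^0$ are therefore monic polynomials in $t$, and they are
orthogonal by (\ref{orth}). Hence $E_j^0$ has symbol $J_j(t)$. The operators
$Y_j=(E_j^0)^{[n]}$ form an orthogonal basis of the $O(D)$-invariant operators,
and $Y_j$ is given by (\ref{jacobi}) with $B_{j-s}$ in place of $t^{j-s}$.

\paragraph{Average over the local bases.}
Let $S_i=U_iU_i^{T}$ and $S=WW^{T}=S_1\otimes\cdots\otimes S_m$. The $S_i$ are
independent matrices from circular orthogonal ensembles. A perfect matching
$\mathfrak a$ of $2j$ copies defines a vector $|\mathfrak a\rangle$, with a factor
$\sum_ae_a\otimes e_a$ on each pair, and $\Omega_j$ is the average of these
$(2j-1)!!$ vectors. If the union of two matchings consists of loops of lengths
$2\mu_1,2\mu_2,\dots$, then
\[
\langle\mathfrak a|W^{\otimes2j}|\mathfrak b\rangle
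=p_\mu(S):=\prod_i\Tr S^{\mu_i}.
\]
For fixed $\mathfrak a$, there are $2^jj!/(2^{\ell(\mu)}z_\mu)$ such matchings
$\mathfrak b$. Consequently
\begin{equation}\label{twirl}
\|\T E_j\|_2^2=\E\,|\langle\Omega_j|W^{\otimes2j}|\Omega_j\rangle|^2
=\bigg(\frac{4^jj!^2}{(2j)!}\bigg)^2a_j,\qquad
a_j=\E\,\bigg|\sum_{|\mu|=j}\frac{p_\mu(S)}{2^{\ell(\mu)}z_\mu}\bigg|^2 .
\end{equation}

We use the following known fact, \cite[Section VI.10]{macdonald}, in the way it
is used in \cite{jiang}. The zonal polynomials $P_\lambda$ are an orthogonal basis
for the scalar product in which the $p_\mu$ are orthogonal with
$\langle p_\mu,p_\mu\rangle=2^{\ell(\mu)}z_\mu$. They are also orthogonal for the
circular orthogonal ensemble of size $d$. There they vanish if
$\ell(\lambda)>d$, and otherwise
\[
\E|P_\lambda|^2=\langle P_\lambda,P_\lambda\rangle
\prod_{(a,b)\in\lambda}\frac{d+2b-a-1}{d+2b-a}
\leq\langle P_\lambda,P_\lambda\rangle ,
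\]
where $a$ and $b$ are the row and column of a box. It follows that the Gram
matrix of the functions $p_\mu(S_i)$, $|\mu|=j$, is at most
$\operatorname{diag}(2^{\ell(\mu)}z_\mu)$ as a quadratic form. Since
$p_\mu(S)=\prod_ip_\mu(S_i)$, the Gram matrix of the $p_\mu(S)$ is the entrywise
product of these $m$ matrices. By the Schur product theorem, it is at most
$\operatorname{diag}((2^{\ell(\mu)}z_\mu)^m)$. We obtain
\begin{equation}\label{aj}
a_j\leq\sum_{|\mu|=j}\big(2^{\ell(\mu)}z_\mu\big)^{m-2}\leq p(j)\,(2^jj!)^{m-2},
\qquad\text{and also}\qquad
a_j\leq\bigg(\frac{\rise{(D/2)}{j}}{j!}\bigg)^2 ,
\end{equation}
where the last bound comes from $|p_\mu(S)|\leq D^{\ell(\mu)}$.

We can now assemble the pieces. Let $R$ be any $O(D)$-invariant density matrix on
$\Sym^n$, and put $y_j=\Tr(RY_j)/J_j(1)$. Expanding $s_nR$ in the basis $Y_j$ and
applying $\T$, we get
\[
s_n\T R=\mathbf 1+\sum_{1\leq j\leq n/2}\Lambda_j,\qquad
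\Lambda_j=\frac{b_{2j}\,y_j\,J_j(1)}{\E J_j^2}\,(\T E_j^0)^{[n]}
\in\mathcal H_{2j}^{[n]} .
\]
Here $\|\T E_j^0\|_2\leq\|\T E_j\|_2$, and
$J_j(1)/\E J_j^2=\rise{(h+1)}{2j}/j!^2$ by (\ref{jacobinorm}). Moreover
$\rise{D}{4j}=16^j\rise{(D/2)}{2j}\rise{(h+1)}{2j}$. Equations (\ref{orth}) and
(\ref{twirl}) then yield
\[
\|\Lambda_j\|_\sigma^2\leq b_{2j}\,y_j^2\,a_j\prod_{i=0}^{2j-1}
\Big(1+\frac1{D+2i}\Big).
\]
The product is at most $\prod_{i<2j}(1+1/(D+i))=1+2j/D\leq1+j$. Together with
the Cauchy--Schwarz inequality, this proves
\begin{equation}\label{master}
\|\T R-\sigma_n\|_1^2\leq\sum_{1\leq j\leq n/2}\|\Lambda_j\|_\sigma^2,\qquad
\|\Lambda_j\|_\sigma^2\leq(1+j)\,q_n^{2j}\,y_j^2\,a_j .
\end{equation}
This estimate holds for all $m$, $n$ and $d_i$, and both of the next sections
start from it. For $R=\rho_n$ we have $y_j=1$, and for $m=2$ we have
$a_j\leq p(j)$. This proves (\ref{finite}).

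\section{Limiting distance for two parties ($m=2$)}\label{twosec}

Let $\min(N,M)\to\infty$. We first assume $0<q<1$, so that
$n/D\to\tau=q/(1-q)$. Call the two parties $A$ and $B$. The representation of $G$
on $\Sym^n$ is multiplicity free \cite{goodman}. The $G$-invariant operators
therefore commute, and we can treat them as ordinary random variables in the
state $\sigma_n$. In this language $\Lambda=s_n\T\rho_n$ is a likelihood ratio,
and $\delta_n$ is half the mean of $|\Lambda-1|$.

For a permutation $\pi$ of $l$ copies with cycle type $\mu$, let $\pi_A$ permute
only their $A$ factors, and set
\[
V_\mu=D^{-l/2}\,\Pi\,\pi_A\,\Pi .
\]
This Hermitian operator has symbol $D^{-l/2}\prod_i\Tr\rho_A^{\mu_i}$, where
$\rho_A$ is the reduced density matrix. By Schur--Weyl duality, the $V_\mu$ with
$|\mu|=l$ span the $G$-invariant operators on $\Sym^l$. If $\mu$ has a part equal
to $1$, then $V_\mu$ is an extension from $l-1$ copies and $V_\mu^0=0$. Let
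$\mathcal P$ be the set of partitions with no such part. The $V^0_\mu$ with
$\mu\in\mathcal P$ and $|\mu|=l$ then span the invariant part of $\mathcal H_l$.

Write $\#$ for the number of cycles of a permutation. Expanding the projectors as
sums over permutations $u,v$, we find for fixed $l=|\mu|=|\mu'|$
\begin{equation}\label{gram}
l!^2\Tr(V_\mu V_{\mu'})=D^{-l}\sum_{u,v}N^{\#(\pi u\pi'v)}M^{\#(uv)}
\longrightarrow z_\mu\,\mathbf 1_{\mu=\mu'} .
\end{equation}
Next, $V_\mu$ is $D^{-l/2}$ times an average of the operators
$(u\pi v)_A\otimes(uv)_B$. For $\mu\in\mathcal P$, the permutations $u\pi v$ and
$uv$ cannot both fix the last copy. The partial trace of such an operator is thus
a permutation operator on $l-1$ copies, of norm $D^{(l-1)/2}$, multiplied by $1$,
$N$ or $M$. By (\ref{close}),
\begin{equation}\label{almost}
\|V_\mu-V_\mu^0\|_2\leq l/\min(N,M)\longrightarrow0,\qquad\mu\in\mathcal P .
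\end{equation}

We shall expand $\Lambda$ in the observables
\[
Z_\mu=\frac{\fall{n}{l}\,(V_\mu^0)^{[n]}}{(\tau(1+\tau))^{l/2}},\qquad
\mu\in\mathcal P,\quad l=|\mu| .
\]
For this we need their joint law in the complex ensemble and their means in the
real one.

\paragraph{Joint law for $\beta=2$.}
Let $\xi_2,\xi_3,\dots$ be independent standard normal variables, and let $\He_i$
be the monic Hermite polynomials. We claim that every mixed moment of the $Z_\mu$
in $\sigma_n$ converges to the corresponding moment of
\begin{equation}\label{hermite}
\Xi_\mu=\prod_{r\geq2}r^{m_r/2}\He_{m_r}(\xi_r).
\end{equation}

Consider a product of factors $Z_\mu$ of total size $L$, and evaluate it in
$\omega_\nu$ by Wick's rule. Divide $\{1,\dots,L\}$ into blocks, one for each
factor. A complete contraction is a permutation $u$ of this set, which joins
creation to annihilation operators. Since the kernels are traceless, only those
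$u$ that send every point out of its own block contribute.

A complete contraction of tensors without self-contractions is bounded by the
product of their Hilbert--Schmidt norms, by repeated use of Cauchy--Schwarz. By
(\ref{gram}) and (\ref{almost}), we may therefore replace each $V_\mu^0$ by
$V_\mu$ in these terms, with an error $o(1)$. We may also drop the projectors
$\Pi$, because the sum is already symmetric within each block. Let $\pi$ now be
the direct sum of the permutations of the blocks. Apart from its thermal weight,
the term $u$ equals
\[
(\tau(1+\tau))^{-L/2}\,N^{\#(\pi u)-L/2}\,M^{\#(u)-L/2}.
\]

Neither $u$ nor $\pi u$ has a fixed point. The term thus tends to zero unless
both are involutions, that is, unless $u^2=1$ and $u\pi u=\pi^{-1}$. Such a $u$
pairs off the cycles of $\pi$, matching each with a cycle of the same length in
another block. A given pair of $r$-cycles can be joined in $r$ ways. Each
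transposition of $u$ gives one contraction in each order, so the thermal weight
is $(\nu(1+\nu))^{L/2}$.

The thermal average is a polynomial in $\nu$ of degree at most $L$, and we have
just shown that its coefficients converge. Since
$\fall{n}{r}/\rise{D}{r}\to\tau^r$, rule (\ref{rule}) amounts in the limit to
setting $\nu=\tau$. What remains is the sum over pairings of equal cycles in
different blocks, with weight $r$ for a pair of $r$-cycles. This is the diagram
formula for the moments of (\ref{hermite}), and the claim follows.

In particular, the variables $Z_{(r)}/\sqrt r$ converge jointly in law to the
$\xi_r$. Expanding a square and applying the claim again gives
\begin{equation}\label{product}
\Big\|Z_\mu-\prod_rr^{m_r/2}\He_{m_r}\big(Z_{(r)}/\sqrt r\big)\Big\|_\sigma
\longrightarrow0 .
\end{equation}

\paragraph{Means for $\beta=1$.}
By the real Wick rule, $\E V_\mu^0(\psi_0)$ is a sum over perfect matchings of
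the $2l$ indices of $V_\mu^0$, divided by $D(D+2)\cdots(D+2l-2)$. A matching that
joins a row index to a column index contributes zero. Hence the sum vanishes for
odd $l$, and equals $((l-1)!!)^2\Tr(V_\mu^0E_j)$ for $l=2j$. By $G$-invariance,
\[
\big|\Tr\big((V_\mu-V_\mu^0)E_j\big)\big|\leq\|V_\mu-V_\mu^0\|_2\,\|\T E_j\|_2 ,
\]
which tends to zero by (\ref{twirl}), (\ref{aj}) and (\ref{almost}). Finally,
\[
((l-1)!!)^2\Tr(V_\mu E_j)=\sum_{\mathfrak a,\mathfrak b}
N^{\mathrm{loops}(\mathfrak a,\pi\mathfrak b)-j}\,
M^{\mathrm{loops}(\mathfrak a,\mathfrak b)-j}.
\]
Only the terms with $\mathfrak a=\mathfrak b=\pi\mathfrak b$ survive in the
limit. So, for both parities of $l$,
\begin{equation}\label{means}
\Tr(\rho_nZ_\mu)\longrightarrow q^{|\mu|/2}g_\mu,
\end{equation}
where $g_\mu$ is the number of perfect matchings fixed by $\pi$. Such a matching
joins an $r$-cycle either to another $r$-cycle, in $r$ ways, or to itself, in
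$\eta_r$ ways. This gives the expression, familiar from \cite{diaconis},
\begin{equation}\label{matchings}
g_\mu=\prod_r\E\,(\eta_r+\sqrt r\,\xi_r)^{m_r}.
\end{equation}

\paragraph{The likelihood ratio.}
The component $\Lambda_j$ of $\Lambda$ is a linear combination of the $Z_\mu$ with
$|\mu|=2j$. Their Gram matrix tends to $\operatorname{diag}(z_\mu)$, and their
scalar products with $\Lambda_j$ are the means (\ref{means}). Hence the
coefficient of $Z_\mu$ tends to $q^{|\mu|/2}g_\mu/z_\mu$. By (\ref{master}) we
have $\|\Lambda_j\|_\sigma^2\leq(1+j)p(j)q_n^{2j}$. As $q<1$, the tails of the
expansion are uniformly small in $\|\cdot\|_\sigma$. Using (\ref{product}), we
conclude that $\Lambda$ converges in law, with bounded second moment, to the
$L^2$-convergent series
\[
\Lambda_\infty=\sum_{\mu\in\mathcal P}\frac{q^{|\mu|/2}g_\mu}{z_\mu}\,\Xi_\mu ,
\]
in which the empty partition contributes $1$. Therefore
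$\delta_n\to\frac12\E|\Lambda_\infty-1|$.

To identify this limit, let $\theta_r$ have law
$\mathcal N(\eta_rq^{r/2}/\sqrt r,\,q^r)$, independently of $\xi_r$. By
(\ref{matchings}),
\[
\E[\Lambda_\infty\,|\,\xi_2,\dots,\xi_{r_0}]
=\prod_{r=2}^{r_0}\ \sum_{i\geq0}\frac{\E\,\theta_r^i}{i!}\He_i(\xi_r).
\]
The density of $\theta_r+\xi_r$ relative to $\mathcal N(0,1)$ is square
integrable, because $1+q^r<2$. Since $\E\He_i(\theta_r+\xi_r)=\E\,\theta_r^i$,
its Hermite expansion is the $r$-th factor above. Thus $\Lambda_\infty$ is the
density of the second product measure in (\ref{limit}) with respect to the first.
This proves (\ref{limit}) for $0<q<1$. The two measures differ and one has a
density with respect to the other, so $0<\delta_\infty(q)<1$.

The case $q=0$ follows from (\ref{finite}). At $q=1$, the average of the squared
coordinates tends to $1$ under the first measure and to $2$ under the second, so
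$\delta_\infty(1)=1$. Restricting to finitely many coordinates then shows that
$\delta_\infty(q')\to1$ as $q'\uparrow1$. If $q_n\to1$, monotonicity in $n$ gives
$\liminf\delta_n\geq\delta_\infty(q')$ for all $q'<1$. Theorem \ref{two} is
proved.

Two features of the result deserve mention:
\begin{enumerate}
\item The symbol of $Z_{(2)}$ is an affine function of the purity
$\Tr\rho_A^2$. For small $q$ we have $\Lambda_\infty=1+q\,\xi_2/\sqrt2+O(q^2)$ in
$L^2$. Hence $\delta_\infty(q)\sim q/(2\sqrt\pi)$, and to this order the best
measurement is to estimate the purity.
\item The advantage obtained from any fixed finite family of the $Z_{(r)}$ stays
bounded away from $1$ as $q\uparrow1$. Reliable detection with these observables
requires more and more of them.
\end{enumerate}

\section{Detection threshold for three or more parties ($m\geq3$)}
\label{manysec}

By monotonicity in $n$, it is enough to prove Theorem \ref{many} for
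$n=\lfloor cD^{m/(2m-2)}\rfloor$ with $0<c<\infty$. Put $\gamma=(2m-2)\ln c$.
Then
\begin{equation}\label{scaling}
x\to0,\qquad\kappa\to\infty,\qquad\kappa/n\to0,\qquad
x^2(2\kappa)^{m-2}=\frac{n^{2m-2}}{D^m}\to e^\gamma .
\end{equation}
The last quantity never exceeds $e^\gamma$. In particular, (\ref{lln}) applies.

\paragraph{Below the threshold.}
Assume $\gamma<\min f_2$. The bound (\ref{aj}) now grows factorially in $j$, so
before using (\ref{master}) we discard the rare event that there are too many
pairs. Choose $0<\varepsilon<1/2$ so small that $\vartheta=1+2\varepsilon$
satisfies
\begin{equation}\label{margin}
\gamma':=\gamma+(m+2)\ln\vartheta<\min f_2 .
\end{equation}
Let $K=\lceil(1+\varepsilon)\kappa\rceil$, and let $R$ be $\rho_n$ conditioned on
$k\leq K$. By (\ref{lln}), $\|R-\rho_n\|_1\to0$. Since $\T$ contracts the trace
norm, it suffices to show that the sum in (\ref{master}) tends to zero for this
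$R$. Below, $D$ is large and $C\geq1$ denotes constants that depend only on $m$
and $\gamma$.

By (\ref{Bj}), $\Tr(RB_i)=0$ for $i>K$, while for $i\leq K$
\[
0\leq\Tr(RB_i)\leq\fall{K}{i}\bigg(\frac{2D+4n}{(n-2K)^2}\bigg)^i
\leq\vartheta^i\,\frac{\fall{K}{i}}{K^i}.
\]
For $s\leq j\leq n/2$ we also have $\fall{(h+2j-1)}{s}\geq h^s$ and
$1/J_j(1)\leq(1+j/h)^j\leq\vartheta^j$. Inserting these bounds in
(\ref{jacobi}) gives
\begin{equation}\label{yj}
|y_j|\leq\vartheta^{2j}\,\frac{j!}{K^j}\,\Sigma_j,\qquad
\Sigma_j=\sum_{s=0}^j\binom js\binom K{j-s}v^s,\qquad v=\frac Kh\leq2x^2 .
\end{equation}
Now use $q_n\leq x$, $K\leq\vartheta\kappa$, (\ref{scaling}) and the first bound
in (\ref{aj}). Equation (\ref{master}) becomes
\begin{equation}\label{term}
\|\Lambda_j\|_\sigma^2\leq(1+j)\,p(j)\,e^{\gamma'j}
\Big(\frac{j!}{K^j}\Big)^m\Sigma_j^2 .
\end{equation}
We treat three ranges of $j$ separately.

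\emph{Small $j$.} For $j\leq K$, the inequality
$\binom Ki\leq(1+j/K)^K(K/j)^i$ gives
$\Sigma_j\leq e^j(v+K/j)^j\leq(2eK/j)^j$. Since $m\geq3$, the right side of
(\ref{term}) is at most $(Cj/K)^j$. Fix $\alpha_0=1/(2C)$ for this $C$. The sum
over $1\leq j\leq\alpha_0K$ tends to zero by dominated convergence.

\emph{Intermediate $j$.} Let $j=\alpha K$ with $\alpha_0\leq\alpha\leq4$.
Writing $v^s=v^{s/2}v^{s/2}$, we get
\[
\Sigma_j\leq(1+\sqrt v)^j\max_{0\leq i\leq\min(j,K)}v^{(j-i)/2}\,e^{KI(i/K)} .
\]
By Stirling's formula and $\ln p(j)=O(\sqrt j)$, the right side of (\ref{term}) is
at most $e^{K(\Phi+o(1))}$ uniformly in this range. Here $\Phi$ is the maximum of
\[
\alpha\,(\gamma'+m\ln\alpha-m)+2I(\alpha')-(\alpha-\alpha')\ln(1/v)
\]
over the compact set $\alpha_0\leq\alpha\leq4$, $0\leq\alpha'\leq\min(\alpha,1)$.
The first two terms are continuous and independent of $D$, and
$\ln(1/v)\to\infty$. The maximizers therefore approach the diagonal
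$\alpha'=\alpha$, and by (\ref{margin})
\[
\limsup\Phi\leq\max_{\alpha_0\leq\alpha\leq1}\alpha\,\big(\gamma'-f_2(\alpha)\big)<0 .
\]
This range has at most $4K$ terms, so its sum tends to zero.

\emph{Large $j$.} For $4K<j\leq n/2$, the second bound in (\ref{aj}) gives
$a_j\leq(D^j/j!)^2$. Only terms with $s\geq j-K\geq3j/4$ occur in $\Sigma_j$, so
$\Sigma_j\leq4^jv^{3j/4}$. Also $xD/K\leq2/x$. From (\ref{master}) and
(\ref{yj}),
\[
\|\Lambda_j\|_\sigma^2\leq(1+j)\,\vartheta^{4j}\,(2/x)^{2j}\,16^j\,(2x^2)^{3j/2}
\leq(Cx)^j ,
\]
and this sum also tends to zero. Part (a) of Theorem \ref{many} is proved.

\paragraph{Above the threshold.}
We measure the $G$-invariant observable $T=\T B_j$, which looks for $j$ pairs in
all product bases at once. Its mean in the complex ensemble is
\begin{equation}\label{null}
\Tr(\sigma_nT)=\E\,t(\psi)^j\leq j!\,(2/D)^j .
\end{equation}
The key point is that the average over bases loses only a controlled factor:
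\begin{equation}\label{dominate}
B_j\leq\mathcal D_j\,T,\qquad
\mathcal D_j=\prod_{i=1}^m\binom{d_i(d_i+1)/2+j-1}{j}.
\end{equation}

To prove (\ref{dominate}), fix $\Psi\in\Sym^n$ and put
$\Delta_S=\sum_{a,b}\overline{S_{ab}}\,\partial_a\partial_b$. Then
\[
\fall{n}{2j}\,\langle\Psi|W^{\otimes n}B_j(W^\dagger)^{\otimes n}|\Psi\rangle
=\|\Delta_S^j\Psi\|^2 .
\]
Each coordinate of $\Delta_S^j\Psi$ is a polynomial that is homogeneous of degree
$j$ in each of the symmetric matrices $\overline{S_1},\dots,\overline{S_m}$. As
functions of $(U_1,\dots,U_m)$, such polynomials form a space of dimension at most
$\mathcal D_j$ that is invariant under left translations. For an orthonormal basis
of this space, the sum of the squared moduli is translation invariant, hence
constant and equal to the dimension. By Cauchy--Schwarz, every $f$ in the space
obeys $|f(\mathbf 1)|^2\leq\mathcal D_j\,\E|f|^2$. Summing over the coordinates
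gives (\ref{dominate}).

Let $1\leq j\leq K\leq n/2$, and let $F$ be the projector onto $k\geq K$. By
(\ref{Bj}), $B_j\geq\fall{K}{j}\kappa^{-j}F$. Let $P$ be the spectral projector
of $T$ onto $(\theta,\infty)$, where $\theta>0$, and declare the state real if the
outcome is $P$. Compressing (\ref{dominate}) by $\mathbf 1-P$, we obtain in
operator norm
\begin{equation}\label{accept}
\|F(\mathbf 1-P)F\|=\|(\mathbf 1-P)F(\mathbf 1-P)\|
\leq\theta\,\mathcal D_j\,\kappa^j/\fall{K}{j}.
\end{equation}
The state $\rho_n$ commutes with $F$, and $P$ is $G$-invariant. The probability
of rejecting $\T\rho_n$ is therefore at most $\Prob_{\rho_n}(k<K)$ plus the right
side of (\ref{accept}). By (\ref{null}) and Markov's inequality, the probability
of accepting $\sigma_n$ is at most $j!(2/D)^j/\theta$. Optimizing over $\theta$
and using $2\kappa/D=x^2$, we find, for all $m$ and all dimensions,
\begin{equation}\label{upper}
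1-\delta_n\leq\Prob_{\rho_n}(k<K)
+2\bigg(\mathcal D_j\,x^{2j}\Big/\binom Kj\bigg)^{1/2}.
\end{equation}

Now assume $\gamma>\min f_1$, and let $\alpha$ be the minimizer of $f_1$. Take
$K=\lfloor(1-\varepsilon)\kappa\rfloor$ and $j=\lfloor\alpha K\rfloor$. The first
term in (\ref{upper}) tends to zero by (\ref{lln}). Since $\kappa$ is of order
$D^{1/(m-1)}$, the hypothesis of part (b) says that $j=o(d_i^2)$ for every $i$.
Hence
\[
\mathcal D_j\,x^{2j}=\frac{(n^2/2^m)^j}{j!^m}\,e^{o(j)}
=\frac{(\kappa^me^{-\gamma})^j}{j!^m}\,e^{o(j)},
\]
and Stirling's formula gives
\[
\frac1K\ln\bigg(\mathcal D_j\,x^{2j}\Big/\binom Kj\bigg)\longrightarrow
\alpha\,\big(f_1(\alpha)-\gamma-m\ln(1-\varepsilon)\big).
\]
This is negative for small $\varepsilon$, which completes the proof of Theorem
\ref{many}.

\paragraph{Testing an individual state.}
We turn to Corollary \ref{testing}. Evaluate the symbols in (\ref{dominate}) at
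$W\phi$ and maximize over $W$. This gives
$\chi(\phi)^{2j}\leq\mathcal D_j\,T(\phi)$. For $j=d^2$ we have
$\mathcal D_j\leq4^{mj}$, so (\ref{null}) implies
$\E\chi(\psi)^{2j}\leq(2\cdot4^md^2/D)^j$. Since $m\geq3$, it follows that
$\chi(\psi)\to0$ in probability, whereas $\chi(W\psi_0)=1$. Any valid test thus
forces $\delta_n\geq1/3-o(1)$, and Theorem \ref{many}(a) gives the lower bound.

For the upper bound, take $n=\lceil C_0d\sqrt D\rceil$, so that $x\to0$ and
$\kappa\sim C_0^2d^2/2$. Use the projector $P$ above with
\[
K=\lceil(1-\epsilon/4)\kappa\rceil,\qquad j=\lfloor\epsilon\kappa/4\rfloor,
\qquad\theta=(1-\epsilon)^j .
\]
If $\chi(\phi)\leq1-\epsilon$, then $T(\phi)\leq(1-\epsilon)^{2j}$, and $\phi$ is
accepted with probability at most $(1-\epsilon)^j\to0$. If $\chi(\phi)=1$, we may
assume by $G$-invariance that $\phi$ is real. Then
\[
\|(\mathbf 1-P)\phi^{\otimes n}\|\leq\|(\mathbf 1-F)\phi^{\otimes n}\|
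+\|F(\mathbf 1-P)F\|^{1/2}.
\]
The first term tends to zero by (\ref{lln}). For the second, we have
$\fall{K}{j}/\kappa^j\geq(1-\epsilon/2)^j$ and
$\mathcal D_j\leq(e(1+j/d^2))^{md^2}$. The right side of (\ref{accept}) is
therefore at most $(e(1+j/d^2))^{md^2}e^{-\epsilon j/2}$. This tends to zero once
$C_0=C_0(m,\epsilon)$ is large enough, and the corollary is proved.

\section{Conclusions}\label{concl}

For a fixed number $m$ of parties of equal large dimension, we have shown that the
orthogonal symmetry of a random pure state becomes visible in its entanglement at
a number of copies of order $D^{m/(2m-2)}$. This is to be compared with $\sqrt D$
when the basis is known. For two parties, the difference between $\beta=1$ and
$\beta=2$ found in \cite{vivo} emerges gradually on the scale $n\sim NM$,
following the curve (\ref{limit}). For $m\geq3$ it emerges abruptly: the advantage
passes from $0$ to $1$ while $n$ changes by a bounded factor. Below these scales,
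random local rotations make the real ensemble indistinguishable from the complex
one for every measurement.

Some questions remain open. We have not closed the gap between $c_m^-$ and
$c_m^+$. For testing individual states our two bounds have different exponents,
$d^{9/4}$ and $d^{5/2}$ for three parties. Finally, our measurements act jointly on
all copies, and we make no claim about their computational cost.

\end{document}
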